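\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Short Convergence Proof Of The Newton-Fixed Point Homotopy For Complementarity Problems With Generalized Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jong and Kim that NFPH (Newton-Fixed Point Homotopy) converges with probability one for a strictly feasible complementarity problem with generalized monotonicity. One inequality bounds the whole zero set. It replaces the case analysis of the original proof and needs no positivity of the starting point. Two examples show that the two conventions left implicit in the original statement are necessary.
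\end{abstract}

\section{Introduction}
For a map $f:\R^n\to\R^n$, NCP (Nonlinear Complementarity Problem) asks for a vector $x$ with
\begin{equation}\label{ncp}
x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.
\end{equation}
Chow, Mallet-Paret and Yorke \cite{CMY} introduced probability-one homotopies, based on the parametrized Sard theorem. Kojima, Mizuno and Noma \cite{KMN} studied interior trajectories for monotone NCP. Hotta and Yoshise \cite{HY} constructed non-interior trajectories from the CHKS (Chen-Harker-Kanzow-Smale) function, and further non-interior homotopies are due to Zhao and Li \cite{ZL} and to Fan, Xu and Gao \cite{FXG}. Billups \cite{B} and Billups and Watson \cite{BW} combined smoothing with the fixed point homotopy for mixed complementarity problems. Jong and Kim \cite{JK} applied NFPH to a regularized CHKS smoothing. Their main result \cite[Theorem 3.2]{JK} says that a smooth zero curve leads to a solution of \eqref{ncp}, provided that $f$ is generalized monotone and the starting point is strictly feasible and sufficiently positive. Their proof, the only one known to us, first shows that the slack variables stay positive. It then sorts the coordinates of a divergent sequence into three index sets and examines each set twice, according to whether the homotopy parameter tends to $1$.

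In this paper, we bound the zero set by a direct estimate that treats all coordinates and all parameter values alike. Testing monotonicity against a strictly feasible point is a standard device (see \cite{KMN,HY}), and it is used in \cite{JK} too. The simplification comes from a common factor, $1+(1-\lambda)\|z\|$, which appears in the main term and in the bound for every error term, and so cancels. No lemma of \cite{JK} is used. Apart from calculus and the basic theory of ordinary differential equations, we need only the parametrized Sard theorem. Sections 2 and 3 contain the entire proof, and Section 4 concerns only the reading of the original statement.

\section{Zero curves for nonlinear systems}
We quote the following form of the parametrized Sard theorem.

\begin{thm}[\cite{CMY}]\label{sard}
Let $W\subset\R^{m+1}$ be open and let $\rho:\R^k\times W\to\R^m$ be a $C^2$-map whose Jacobian has rank $m$ at each of its zeros. Then, for almost all $a\in\R^k$, the Jacobian of $\rho(a,\cdot)$ has rank $m$ at each zero of $\rho(a,\cdot)$.
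\end{thm}

By a \emph{smooth zero curve} of a map $\rho(\lambda,z)$ we mean an injective $C^2$-curve of zeros in $0\le\lambda<1$ with nonzero velocity. As in \cite{JK}, it \emph{reaches} $\bar z$ if it accumulates at $(1,\bar z)$. The next lemma is the classical orientation argument of path following (see \cite{AG}). It spares us from proving that the zero at $\lambda=0$ is unique.

\begin{lem}\label{curve}
Let $\rho:(-\infty,1)\times\R^m\to\R^m$ be a $C^2$-map with $\rho(0,a)=0$, and let $Z$ be the set of its zeros with $0\le\lambda<1$. Suppose that

(i) $D_z\rho(0,z)$ is nonsingular for every $z$,

(ii) $D\rho$ has rank $m$ on $Z$,

(iii) $Z$ is bounded.

\noindent Then a smooth zero curve starts at $(0,a)$ and reaches some point $\bar z$.
\end{lem}

\begin{proof}
The signed maximal minors of $D\rho$ form a $C^1$ vector field $V$ with $(D\rho)V=0$, and $V\ne0$ on $Z$. Its $\lambda$-component is $\det D_z\rho$. By (i), after replacing $V$ by $-V$ if necessary, this component is positive on the whole hyperplane $\lambda=0$. Let $\gamma$ be the maximal forward trajectory of $V$ from $(0,a)$. It consists of zeros, enters $\lambda>0$, and cannot return to $\lambda=0$. Hence it lies in $Z$ and is not periodic, so it is injective.

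Suppose that $\sup_\gamma\lambda<1$. By (iii), $\gamma$ is then defined for all $s\ge0$, and $\gamma(s_k)\to w\in Z$ for some $s_k\to\infty$. By (ii) and the implicit function theorem, the zeros near $w$ form a single arc, which must be a short piece of the trajectory through $w$. So $\gamma$ passes through $w$ at arbitrarily large times, contrary to injectivity. Thus $\sup_\gamma\lambda=1$, and (iii) gives an accumulation point $(1,\bar z)$.
\end{proof}

\section{Homotopy and global convergence for NCP}
\subsection{The homotopy map}
For $\mu\ge0$, the CHKS function $\varphi_\mu(r,s)=r+s-\sqrt{(r-s)^2+4\mu^2}$ satisfies
\begin{equation}\label{min}
0\le 2\min(r,s)-\varphi_\mu(r,s)\le2\mu,
\end{equation}
because the square root lies between $|r-s|$ and $|r-s|+2\mu$. For $z=(x,y)\in\R^{2n}$, let $\Phi_\mu(z)$ have the components $\varphi_\mu(x_i,y_i)$, and put
$$F^\mu(z)=\begin{pmatrix}f(x)-y+\mu x\\ \Phi_\mu(z)+\mu y\end{pmatrix}.$$
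Thus $F^0(z)=0$ means that $y=f(x)$ and $x$ solves \eqref{ncp}.

Fix $\beta>0$ and a symmetric positive definite matrix $A=\diag(A_1,A_2)$ with $n\times n$ blocks. Throughout, we write
$$t=1-\lambda,\qquad \mu=\beta t.$$
The NFPH of \cite{JK} with starting point $a=(a',a'')\in\R^{2n}$ is
\begin{equation}\label{rho}
\begin{split}
\rho_a(\lambda,z)&=\lambda F^\mu(z)+(1-\lambda)\bigl(F^\mu(z)-F^\mu(a)+A(z-a)\bigr)\\
&=F^\mu(z)+tAz-t\bigl(F^\mu(a)+Aa\bigr).
\end{split}
\end{equation}
Let $Z_a$ be the set of its zeros with $0\le\lambda<1$. The following two hypotheses are those of \cite{JK}.

\medskip\noindent
\textbf{Assumption 1.} The map $f$ is $C^2$, and $DF^\mu(z)+A$ is nonsingular for all $z\in\R^{2n}$ and $0<\mu\le\beta$.

\medskip\noindent
\textbf{Assumption 2} (generalized monotonicity). There is $\delta>0$ such that $(x-u)^T(f(x)-f(u))\ge0$ whenever $\|x-u\|\ge\delta$.

\subsection{Boundedness and convergence}

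\begin{lem}\label{bound}
Let $f$ be continuous and satisfy Assumption 2, and suppose that $f(\hat x)>0$ for some $\hat x>0$. If $A_2=\diag(\alpha_1,\dots,\alpha_n)$, then $Z_a$ is bounded for every $a\in\R^{2n}$.
\end{lem}

\begin{proof}
Put $\hat y=f(\hat x)$, $P=\beta I+A_1$ and $d_i=(\beta+\alpha_i)/2$. Let $\varepsilon>0$ be the least of $\beta/2$ and the components of $\hat x$ and $\hat y$. Take $(\lambda,z)\in Z_a$ and set
$$N=1+t\|z\|.$$
All constants below, including those implied by $O(\cdot)$, are independent of $(\lambda,z)$. Since $F^\mu(a)$ is bounded for $0\le\mu\le\beta$, \eqref{min} and \eqref{rho} give
\begin{equation}\label{eqs}
f(x)=y-tPx+O(t),\qquad \min(x_i,y_i)+td_iy_i=O(t).
\end{equation}

The two numbers $x_i+td_iy_i$ and $(1+td_i)y_i$ are $O(\|z\|)$, and their minimum is $O(t)$ by \eqref{eqs}. Their product is therefore $O(t\|z\|)$. Dividing it by $1+td_i\ge1$, we get $x_iy_i=-td_iy_i^2+O(N)$. Hence
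\begin{equation}\label{quad}
x^Tf(x)=-t\Bigl(x^TPx+\sum_id_iy_i^2\Bigr)+O(N)\le-\varepsilon t\|z\|^2+O(N).
\end{equation}

By \eqref{eqs} again, $f(x)=y+O(N)$ and $\min(x_i,y_i)=O(N)$. So the negative parts of $x_i$ and $y_i$ are $O(N)$, and
\begin{equation}\label{lin}
\hat y^Tx+\hat x^Tf(x)=\sum_i\bigl(\hat y_i|x_i|+\hat x_i|y_i|\bigr)+O(N)\ge\varepsilon\|z\|+O(N).
\end{equation}

Subtract \eqref{lin} from \eqref{quad} and add $\hat x^T\hat y$. Since $\|z\|+t\|z\|^2=N\|z\|$, we obtain, for some constant $C$,
\begin{equation}\label{key}
(x-\hat x)^T\bigl(f(x)-f(\hat x)\bigr)\le N\bigl(C-\varepsilon\|z\|\bigr).
\end{equation}
The left side is a continuous function of $x$ that is nonnegative outside a ball, so it is at least $-C'$ for some $C'\ge0$. As $N\ge1$, it follows that $\varepsilon\|z\|\le C+C'$.
\end{proof}

\begin{thm}\label{main}
Let Assumptions 1 and 2 hold with $A_2$ diagonal, and suppose that $f(\hat x)>0$ for some $\hat x>0$. Then $D\rho_a$ has rank $2n$ on $Z_a$ for almost all $a\in\R^{2n}$. For every $a$ with this property, a bounded smooth zero curve of $\rho_a$ starts at $(0,a)$ and reaches a point $\bar z=(\bar x,\bar y)$, where $\bar x$ solves \eqref{ncp} and $\bar y=f(\bar x)$.
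\end{thm}

\begin{proof}
The map \eqref{rho} is $C^2$ in $(a,\lambda,z)$ for $\lambda<1$ and continuous for $\lambda\le1$. By Assumption 1, the matrices
$$D_z\rho_a(0,z)=DF^\beta(z)+A,\qquad D_a\rho_a(\lambda,z)=-t\bigl(DF^\mu(a)+A\bigr)\quad(0<\lambda<1)$$
are nonsingular. The first gives condition (i) of Lemma \ref{curve}, and also the rank condition (ii) at $\lambda=0$. The second, by Theorem \ref{sard}, gives the rank condition on $0<\lambda<1$ for almost all $a$. Condition (iii) is Lemma \ref{bound}. So the curve exists and reaches some $\bar z$. By continuity, $F^0(\bar z)=\rho_a(1,\bar z)=0$.
\end{proof}

\begin{rem}\label{reading}
Theorem 3.2 of \cite{JK} assumes that all components of $a$ are at least $\beta$ and that $f(a')>0$. It is thus the case $\hat x=a'$ of Theorem \ref{main}. Its printed statement omits the qualifications ``$A_2$ diagonal'' and ``almost all $a$'', although its proof uses both. The proofs of Lemmas 3.3 and 3.4 there treat the $i$th component of $A_2(y-a'')$ as a positive multiple of $y_i-a_i''$, and the curve comes from a probability-one theorem. Section 4 shows that the statement is false if either qualification is dropped.
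\end{rem}

\begin{rem}
For every $a$, exceptional or not, a connected set of zeros joins $(0,a)$ to a solution at $\lambda=1$. Indeed, take nonexceptional points $a_k\to a$. The constants in Lemma \ref{bound} are uniform for bounded $a$, so the closures of the corresponding curves lie in one compact set. A subsequence converges in the Hausdorff metric. Its limit is a connected set of zeros of $\rho_a$ that contains $(0,a)$ and meets $\lambda=1$.
\end{rem}

\section{Examples}
In both examples $n=2$, $\beta=1$, $a\ge1$ and $f(a')>0$, and Assumptions 1 and 2 hold. We use the fact that $\nabla\varphi_\mu=(\theta,2-\theta)$ with $0<\theta<2$ when $\mu>0$.

\medskip\noindent
\textbf{Example 1} (a nondiagonal $A_2$). Let $f\equiv(1,1)^T$ and
$$A_1=100\begin{pmatrix}1&5\\5&27\end{pmatrix}-I,\qquad
A_2=100\begin{pmatrix}5&-2\\-2&1\end{pmatrix}-I.$$
The eigenvalues of $A$ exceed $6$, while $\|DF^\mu\|\le4$ for $0<\mu\le1$. So Assumption 1 holds, and Assumption 2 is trivial. Take $t=\mu=0.01$ and $\ell=(5,-1,1,1)^T$. For every $z$, \eqref{min} gives
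$$\ell^T\bigl(F^\mu(z)+tAz\bigr)=4+\bigl(\varphi_\mu(x_1,y_1)-2y_1\bigr)+\bigl(\varphi_\mu(x_2,y_2)-2x_2\bigr)\le4.$$
But $t\ell^T(F^\mu(a)+Aa)=5.742$ at $a=(4,2,4,2)^T$. By \eqref{rho}, for all $a$ near this point, $\rho_a$ has no zero with $\lambda=0.99$. So no zero curve from $(0,a)$ reaches a solution.

\medskip\noindent
\textbf{Example 2} (an exceptional starting point). We adapt the familiar obstruction in the mountain-climbing problem (see \cite{Wh}), where one profile has a plateau and the other oscillates about the same height.

Let $A=7I$, $a=(1,1,1,1)^T$ and $f(x)=(f_1(x_1),f_2(x_2))^T$, where the functions $f_i$ and their common value $b=f_i(1)>0$ are chosen below. For $t>0$, the equation $\varphi_t(r,Y)+8tY=t(9-t)$ defines a smooth function $Y(t,r)$, independent of $b$, with $|\partial_rY|\le1/(4t)$. The system $\rho_a=0$ reads
$$y_i=Y(t,x_i),\quad f_i(x_i)=h(t,x_i),\quad\text{where}\quad h(t,r)=Y(t,r)-8tr+t(b+6+t).$$
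Note that $h(1,1)=b$. Fix $b$ so large that $\partial_th\ge4$ on $[\frac14,1]\times[0,2]$, and put $k(t,r)=h(t,r)-h(\frac12,r)$. Choose a nondecreasing $C^\infty$-function $g_1$ that vanishes on $J=[\frac14,\frac12]$, has slope $6$ for large $|r|$, and satisfies
\begin{equation}\label{walls}
g_1(0)<k(\tfrac14,0),\qquad g_1(1)=k(1,1),\qquad g_1(2)>k(1,2).
\end{equation}
Let $g_2=g_1+\omega$, where $\omega$ is a $C^\infty$-function that vanishes outside $J$, changes sign infinitely often, and has $|\omega'|\le1$. Define $f_i=h(\frac12,\cdot)+g_i$.

Then $f_i(1)=b$, $f_i'\ge-11/2$ everywhere, and $f_i'\ge1$ for large $|r|$. The matrix $DF^\mu+A$ splits into two blocks with determinants $(f_i'+\mu+7)(9-\theta_i+\mu)+\theta_i>0$, so Assumption 1 holds. Each $f_i(r)-r$ is the sum of a nondecreasing function and a bounded one. Hence $(x-u)^T(f(x)-f(u))\ge\|x-u\|^2-C\|x-u\|$, and Assumption 2 holds.

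Suppose that a continuous path in $Z_a$ starts at $(0,a)$ and arrives at $t=\frac14$, and stop it at its first arrival. Along it $g_i(x_i)=k(t,x_i)$, so \eqref{walls} keeps both $x_i$ in $(0,2)$. Therefore $g_1(x_1)$ and $g_2(x_2)$ both have the sign of $t-\frac12$. At the end of the path $g_2(x_2)\le-1$, so $x_2<\frac14$. Since $x_2$ started at $1$, it has crossed $J$, and $g_2(x_2)$ has changed sign infinitely often. So has $g_1(x_1)$, and each such change makes $x_1$ cross $J$. This contradicts the uniform continuity of the path. Thus not even a continuous zero curve from $(0,a)$ reaches a solution.

\section{Conclusion}
The convergence theorem of Jong and Kim follows from the inequality \eqref{key} and standard path following. The proof needs no sign information along the curve, no classification of divergent coordinates, and no separate treatment of $\lambda\to1$. It also gives more: if a strictly feasible point exists, it need not be known, since almost every point of $\R^{2n}$ can serve as the start.

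\end{document}
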